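\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\LR}{\mathcal L}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cmd}{C_{\mathrm{md}}}
\newcommand{\FDR}{\mathrm{FDR}}

\title{Sharp Anomaly Detection Bounds for Large Worst-Case
Dictionaries in Compressive Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many noisy projections are needed to decide
whether a unit-norm signal is within distance $\tau$ of a known
dictionary or at distance at least $\rho$ from it. For fixed
$0\le\tau<\rho<\sqrt2$, a fixed signal-to-noise ratio per measurement,
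and the worst dictionary of $m\to\infty$ unit vectors, the answer is
$(1+o(1))(\log m)/C$, with $C$ given in closed form. The threshold is
attained with a Gaussian matrix by a polynomial-time detector that
needs only a lower bound on the signal strengths and controls the false
discovery rate over any number of locations. Below the threshold, in
sufficiently high ambient dimension, there are dictionaries for which
no detector is asymptotically better than guessing. This holds even for
adaptive, dictionary-dependent measurements, provided that they spend
no more energy than the Gaussian matrix on the coordinates in use. We
also find the exact threshold of the minimum-distance statistic of
Krishnamurthy, Willett and Raginsky, for Gaussian matrices and known
strengths. That statistic always needs strictly more measurements, by a
factor that can approach two.
\end{abstract}

\section{Introduction}

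A compressive imager records a few linear projections of the spectrum
at each location of a scene, and many decisions about the scene can be
made directly from these projections \cite{Haupt,Smashed,Fowler}.
Krishnamurthy, Willett and Raginsky \cite{KWR} proposed such a method
for finding anomalies, meaning spectra that differ by more than a
tolerance $\tau$ from every member of a known dictionary. Their method
computes the distance from the observation to the nearest projected
dictionary element, bounds the corresponding p-value, and applies the
Benjamini--Hochberg procedure \cite{BH}. The analysis assumes that the
sensing matrix preserves distances, and it concerns false discoveries
only. It does not say how many measurements are needed for anomalies to
be \emph{found}, or whether another statistic or another sensor would
need fewer. We answer these questions for large worst-case
dictionaries, including the leading constant.

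\subsection{Problem formulation}

Let $\D\subset\R^N$ be a set of $m$ unit vectors. No separation or
other structure is assumed. We use the whitened observation model of
\cite{KWR},
\begin{equation}\label{eq:model}
y_i=\alpha_iAf_i^*+n_i,\qquad i=1,\dots,M,
\end{equation}
where
\begin{itemize}
\item $A\in\R^{K\times N}$ is the sensing matrix after whitening,
called \emph{Gaussian} if its entries are i.i.d.\ $\N(0,1/K)$;
\item the signals $f_i^*$ are unit vectors, fixed before $A$ is drawn;
\item the noise vectors $n_i\sim\N(0,I)$ are independent;
\item the strengths satisfy $\alpha_i^2\ge PK$ for a known $P>0$. The
scaling $\alpha_i\propto\sqrt K$ is that of the experiments in
\cite{KWR}.
\end{itemize}
Fix $0\le\tau<\rho<\sqrt2$. A signal is \emph{nominal} if its distance
from $\D$ is at most $\tau$, which is the null hypothesis of
\cite{KWR}. It is \emph{anomalous} if that distance is at least $\rho$.
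Signals in between may receive either label. With
\[
u=1-\tau^2/2,\qquad v=1-\rho^2/2,\qquad 0<v<u\le1,
\]
the two conditions read $\max_{g\in\D}\ip{f_i^*}{g}\ge u$ and
$\max_{g\in\D}\ip{f_i^*}{g}\le v$. Logarithms are natural. Unless
stated otherwise, limits are taken as $K\to\infty$ with $\tau,\rho,P$
fixed.

\subsection{Performance metric}

At one location, a detector errs if it flags a nominal signal or fails
to flag an anomalous one. For a whole scene we use the false discovery
rate
\[
\FDR=\E\big[V/\max(|\widehat S|,1)\big],
\]
where $\widehat S$ is the set of reported locations and $V$ is the
number of nominal ones among them. Probabilities include the randomness
of $A$. We look for the supremum of the rates $R$ at which every
dictionary with $m\le e^{RK}$ can be handled with vanishing error.

\subsection{Previous investigations}

The closest work is \cite{KWR}. Its Theorem~4 bounds p-values when $A$
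preserves all distances among the dictionary and the $M$ signals, which
the Johnson--Lindenstrauss lemma \cite{JL} provides for $K$ of order
$\log(M+m)$. Its error bound for known targets, which builds on
\cite{Haupt}, requires a separated dictionary containing the signal.
Fowler and Du \cite{Fowler} study the RX anomaly detector under random
projections.

Distance preservation has since become well understood. The optimal
order of the embedding dimension is treated in \cite{LN,Jain}, and the
sharp constant for oblivious embeddings in \cite{BGK}. Embeddings that
need only preserve nearest neighbors were introduced in \cite{IN}.
Lower bounds for embeddings do not constrain a detector that uses the
dictionary in other ways. Minimax results for testing against a
combinatorial family \cite{ABDL} or a sparse alternative \cite{Verz}
have a simple null hypothesis, whereas ours is a union of exponentially
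many balls. Adaptive sensing is known to be of limited use for
estimating sparse vectors \cite{ACD}. We know of no earlier sharp
threshold for the present problem.

Our proofs borrow several ideas. The detector combines the subspace
update of orthogonal matching pursuit \cite{OMP} with multiplicative
weights \cite{LW}. The plan of making an arbitrary point set behave
like a random one comes from data-dependent hashing \cite{AR,ALRW}. The
lower bound rests on soft covering \cite{Wyner,HV}, and uses its doubly
exponential concentration to take a large union bound, as in
\cite{Cuff,GCP}. The rate function in Sec.~\ref{sec:md} is that of
lossy coding with a mismatched Gaussian codebook \cite{DK}. We prove
the versions that we need.

\subsection{Contributions}

\begin{itemize}
\item A \emph{detector} that, with a Gaussian matrix, works for every
dictionary at every rate below an explicit constant $C$, for unknown
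strengths $\alpha_i^2\ge PK$ (Theorem~\ref{thm:ach}).
\item A \emph{matching lower bound} at every rate above $C$, for
$N\ge K^4$. One dictionary defeats all energy-constrained sensors,
including adaptive ones (Theorem~\ref{thm:conv}).
\item The \emph{exact threshold of the minimum-distance statistic} for
Gaussian matrices and known strength. It is strictly below $C$ for all
$\tau,\rho,P$ as above (Theorem~\ref{thm:md}).
\end{itemize}

\section{The threshold}

Let $t_0\ge1$ solve $t_0+1/t_0=2u+(1-u^2)/v$, and define
\begin{equation}\label{eq:C}
C=\begin{cases}
\dfrac12\log\big(1+P(1-vt_0)\big), & 1+1/P\ge t_0^2,\\[2ex]
-\dfrac12\log\bigg(1-\Big(\dfrac{u-v}{\sqrt{1+1/P}-v}\Big)^2\bigg),
& 1+1/P< t_0^2.
\end{cases}
\end{equation}
The detector and the lower bound both come from one geometric
description of $C$. Suppose that we remove a subspace from a nominal
signal, and that the removed part does not yet explain the similarity
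of the signal to its dictionary element. Then a definite amount of
correlation must remain.

\begin{lemma}\label{lem:geo}
Call $(\theta,\phi)\in[0,\pi/2]^2$ feasible if $\cos\theta\cos\phi=v$
and $\sin\theta\sin\phi\ge u-v$, and let
\begin{equation}\label{eq:kappa}
\kappa=\kappa(u,v)=\min_{(\theta,\phi)\ \mathrm{feasible}}\
\frac{u-v}{\sin\phi\,\sqrt{\sin^2\theta+1/P}}.
\end{equation}
\begin{enumerate}
\item[(a)] The function $\kappa$ is continuous on $0<v<u\le1$, takes
values in $(0,1)$, and satisfies $C=-\frac12\log(1-\kappa^2)$.
\item[(b)] Let $f,g$ be unit vectors and $\Pi$ an orthogonal projection
with $\ip fg\ge u$ and $\ip{\Pi f}{g}\le v$. Write $x^\perp=x-\Pi x$.
Then $\|f^\perp\|,\|g^\perp\|\ge u-v$, and for all $\sigma^2\le1/P$,
\[
\frac{\ip{f^\perp}{g^\perp}}
{\|g^\perp\|\sqrt{\|f^\perp\|^2+\sigma^2}}\ge\kappa .
\]
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:geo}.

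\section{Anomalous signal detection}

\subsection{Decision rule}\label{sec:rule}

We describe the rule at one location and drop the index $i$. The rule
searches for a dictionary element at distance less than $\rho$ from the
signal, and checks its candidates on fresh measurements.

Fix $0<R<C$. By Lemma~\ref{lem:geo}(a) we can choose $\eta>0$ with
$v'=v+4\eta<u$, and then $0<\gamma<\kappa(u,v')$, $0<\epsilon<1$ and
$R_1$, such that
\begin{equation}\label{eq:params}
R<R_1<R_2:=-\frac12\log(1-\gamma^2)
-\frac12\log\frac{1+\epsilon}{1-\epsilon}.
\end{equation}
Set $L=\lceil1/\min\{\eta^2,\epsilon^2(u-v')^2\}\rceil$ and take an
integer $B$ with
\begin{equation}\label{eq:B}
(B-2L)R_1>(B+1)R.
\end{equation}
Form $B+1$ disjoint blocks $(A_r,y_r)$ of $q=\lfloor K/(B+1)\rfloor$
measurements each. Start from the subspace $E_1=\{0\}$ and the weights
$w_1(g)=1$, $g\in\D$. In rounds $r=1,\dots,B$ do the following.
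\begin{enumerate}
\item \emph{Regress.} Let $\hat c_r$ minimize $\|y_r-A_rc\|$ over
$c\in E_r$, and let $g_r$ maximize $\ip{\hat c_r}{g}$ over $g\in\D$.
\item \emph{Screen.} Let $Q_r$ be the orthogonal projection of $\R^q$
onto $(A_rE_r)^\perp$, and let
\[
S_r=\big\{g\in\D:\ \ip{Q_ry_r}{Q_rA_rg}>
\gamma\,\|Q_ry_r\|\,\|Q_rA_rg\|\big\}.
\]
Put $w_{r+1}=w_r$ on $S_r$ and $w_{r+1}=e^{-qR_1}w_r$ outside $S_r$.
\item \emph{Enlarge.} Draw $h_r$ from $S_r$ with probability
proportional to $w_r$, taking $h_r=g_r$ if $S_r$ is empty. Put
$E_{r+1}=E_r+\operatorname{span}\{g_r,h_r\}$.
\end{enumerate}
Finally, let $\hat\alpha=\sqrt{(K/q)(\|y_{B+1}\|^2-q)_+}$, which is the
strength estimate of \cite{KWR} applied to the last block. Flag the
location unless some $g\in\{g_1,h_1,\dots,g_B,h_B\}$ satisfies
\begin{equation}\label{eq:final}
(K/q)\ip{y_{B+1}}{A_{B+1}g}\ge(v+\eta/2)\,\hat\alpha .
\end{equation}
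Since $B$ is a constant, the rule takes $O(m(K+N))$ operations per
location once the vectors $Ag$ are stored.

\subsection{An achievable bound}

\begin{theorem}\label{thm:ach}
Let $0<R<C$ and let $A$ be Gaussian. There are $c>0$ and $K_0$,
depending only on $\tau,\rho,P,R$, such that the following holds for
all $K\ge K_0$, all $N$ and $M$, all dictionaries with $m\le e^{RK}$,
and all strengths with $\alpha_i^2\ge PK$.
\begin{enumerate}
\item[(a)] At each location, the rule above errs with probability at
most $e^{-2cK}$.
\item[(b)] Report the flagged locations if there are more than
$Me^{-cK}$ of them, and report nothing otherwise. Then
$\FDR\le e^{-cK}$, and the expected number of unreported anomalous
locations is at most $2Me^{-cK}$. If $M<e^{cK}$, then with probability
at least $1-e^{-cK}$ no location is in error.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ach}. A screening step that lets too
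much weight pass has found elements that are truly correlated with the
unexplained part of the signal. Adding one of them to $E_r$ explains a
fixed share of the signal energy, so this happens a bounded number of
times. The theorem has the following consequences.
\begin{enumerate}
\item For $\tau=0$ we have $t_0=1$ and $C=\frac12\log(1+P\rho^2/2)$. At
strength $\alpha^2=PK$, the dictionary may therefore have
$(1+\alpha^2\rho^2/(2K))^{K/2-o(K)}$ elements, however they are
arranged.
\item For $\tau>0$ the rate saturates. As $P\to\infty$,
\[
C\to\frac12\log\frac{(\rho/\tau)^4}{2(\rho/\tau)^2-1}.
\]
The reciprocal of this fraction is the query exponent of the
near-linear-space nearest-neighbor structure of \cite{ALRW}, with
approximation factor $\rho/\tau$.
\item Control of the FDR imposes no relation between $K$ and $M$.
Part~(b) promises no power, however, when the fraction of anomalous
locations is below $e^{-cK}$.
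\end{enumerate}

\section{A lower bound for adaptive sensing}

A \emph{sensing strategy} chooses row $k$ of $A$ as a measurable
function of the dictionary, the first $k-1$ observations and private
randomness. Some energy constraint is needed for $P$ to have a meaning.
For $N\ge K^4$, call a strategy \emph{admissible} if its matrix always
satisfies
\begin{equation}\label{eq:energy}
\frac1{K^4}\sum_{j=1}^{K^4}\|Ae_j\|^2\le1+\frac1K .
\end{equation}
For $N=K^4$ this is a bound on the total energy $\|A\|_F^2$. For every
$N\ge K^4$ it holds if the columns have norm at most one. A Gaussian
matrix satisfies it with probability tending to one, so the next
theorem applies to Gaussian matrices as well.

\begin{theorem}\label{thm:conv}
Let $R>C$ and $N\ge K^4$, and let $\alpha^2=PK$ be known. There are a
dictionary with $m\le e^{RK}$, a distribution $\pi_0$ on nominal
signals and a distribution $\pi_1$ on anomalous signals such that
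\[
\sup\big|\PP_{\pi_1}(\mathrm{flag})-\PP_{\pi_0}(\mathrm{flag})\big|
\longrightarrow0\qquad(K\to\infty),
\]
where the supremum is over all admissible strategies and all detectors.
\end{theorem}

The proof is in Appendix~\ref{app:conv}. We note three implications.
\begin{enumerate}
\item Draw the $M$ signals independently from $\frac12(\pi_0+\pi_1)$.
The data at other locations can be simulated with private randomness,
so the theorem applies at each location. The expected number of true
discoveries is therefore at most $\E V+o(M)\le M(\FDR+o(1))$. A
procedure with vanishing FDR finds a vanishing fraction of the
anomalies.
\item A background can enforce \eqref{eq:energy} by itself. In
\cite{KWR}, a physical matrix $\Phi$, background covariance $\Sigma_b$
and sensor noise variance $\sigma_w^2$ give
$A=(\Phi\Sigma_b\Phi^T+\sigma_w^2I)^{-1/2}\Phi$, whence
$A\Sigma_bA^T\preceq I$. Let $N=K^4$ and $\Sigma_b=(K/N)I$, which is
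asymptotically the strongest white background allowed by
\cite[Theorem~3]{KWR}. Then $\|A\|_F^2\le N$ for every $\Phi$, whatever
its gain.
\item The two cases of \eqref{eq:C} correspond to different hard
scenes. At low signal-to-noise ratio, the whole tolerance $\tau$ is
spent on pulling nominal signals toward a direction common to the
dictionary. At high signal-to-noise ratio, part of it is spent on a
random perturbation, which acts as extra noise.
\end{enumerate}

\section{The minimum-distance statistic}\label{sec:md}

The statistic of \cite{KWR} is $d(y)=\min_{g\in\D}\|y-\alpha Ag\|$.
Define
\[
\Psi_\lambda(a,b,\Delta)=-\lambda\Delta+\frac12\log(1+2\lambda b)
+\frac{\lambda a}{1+2\lambda b},\qquad
\Lambda(a,b,\Delta)=\sup_{\lambda\ge0}\Psi_\lambda(a,b,\Delta),
\]
\[
\Cmd=\Lambda\big(1+P(1-v)^2,\ P(1-v^2),\ 1+P\tau^2\big).
\]

\begin{theorem}\label{thm:md}
Let $A$ be Gaussian and let $\alpha^2=PK$ be known.
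\begin{enumerate}
\item[(a)] If $R<\Cmd$, then comparing $d(y)$ with a suitable threshold
has error probability tending to zero, uniformly over signals and over
dictionaries with $m\le e^{RK}$.
\item[(b)] If $R>\Cmd$ and $N\ge e^{RK}$, then there are a dictionary
with $m\le e^{RK}$, a nominal signal and an anomalous signal such that,
with probability tending to one, the anomalous signal has the smaller
value of $d(y)$.
\item[(c)] We have $0<\Cmd<C$. For $\tau=0$, the ratio $\Cmd/C$ tends
to $2/(4-\rho^2)$ as $P\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:md}. At equal strengths, the p-value
bounds of \cite{KWR} are a decreasing function of $d(y)$. Thus in case
(b) the anomaly cannot be reported without the nominal signal, and no
sharpening of the distance-preservation argument can change this. By
(c), the loss approaches a factor of two for weak signals and small
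$\rho$.

As an illustration, take $\tau=0.1$, $\rho=0.5308$ and $P=4$, the
tolerance, anomaly distance and lowest strength simulated in
\cite{KWR}. The formulas give $C\approx0.176$ and $\Cmd\approx0.131$.
For large worst-case dictionaries, about $5.7\log m$ measurements are
then necessary and sufficient, while the minimum-distance statistic
needs about $7.7\log m$.

\section{Conclusion}

For large worst-case dictionaries and under the energy constraint
\eqref{eq:energy}, the anomaly detector of \cite{KWR} can be improved
from rate $\Cmd$ to rate $C$ and no further. The whole gain comes from
the test, since the Gaussian matrix is already optimal. Our results are
asymptotic. The constants $B$ and $K_0$ are large, and we claim no
advantage for the small dictionaries simulated in \cite{KWR}. The
threshold for $N$ proportional to $K$ and the best error exponent at
rates below $C$ remain open.

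\appendix

\section{Proof of Lemma~\ref{lem:geo}}\label{app:geo}

(a) The number $2u+(1-u^2)/v$ is at least $2$ because $1+u\ge2v$, and
it equals $v+1/v-(u-v)^2/v$. Hence $t_0$ exists and $1\le t_0<1/v$.
Parametrize the curve $\cos\theta\cos\phi=v$ by
$t=\cos\theta/\cos\phi\in[v,1/v]$, so that $\sin^2\theta=1-vt$ and
$\sin^2\phi=1-v/t$. Feasibility means $(1-vt)(1-v/t)\ge(u-v)^2$, that
is, $1/t_0\le t\le t_0$. With $s=\sqrt{1+1/P}$, the squared denominator
in \eqref{eq:kappa} is
\[
(1-v/t)(s^2-vt)=s^2+v^2-v(t+s^2/t),
\]
which is largest at $t=\min(s,t_0)$. This gives continuity. At $t=s$ we
obtain $\kappa=(u-v)/(s-v)$, and at $t=t_0$ we obtain
$\kappa^2=(1-vt_0)/(1-vt_0+1/P)$. These are the two cases of
\eqref{eq:C}. Feasibility also gives
$0<\kappa\le\sin\theta/\sqrt{\sin^2\theta+1/P}<1$.

(b) Write $\|f^\perp\|=\sin\theta$ and $\|g^\perp\|=\sin\phi$. Since
$\ip{\Pi f}{g}\le\min(v,\cos\theta\cos\phi)$,
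\begin{equation}\label{eq:resid}
\sin\theta\sin\phi\ge\ip{f^\perp}{g^\perp}
\ge u-\min(v,\cos\theta\cos\phi)\ge u-v .
\end{equation}
This proves the bounds on the norms, and we may take $\sigma^2=1/P$.

If $\cos\theta\cos\phi\ge v$, increase $\theta$ until equality holds.
The resulting pair is feasible and the denominator has not decreased,
so the claim follows from \eqref{eq:resid}.

If $\cos\theta\cos\phi<v$, then \eqref{eq:resid} shows that
$\delta=\cos(\theta-\phi)-u\ge0$ and that the ratio in (b) is at least
\[
\frac{u-\cos\theta\cos\phi}{\sin\phi\sqrt{\sin^2\theta+1/P}}
=\Big(1-\frac{\delta}{\sin\theta\sin\phi}\Big)
\frac{\sin\theta}{\sqrt{\sin^2\theta+1/P}} .
\]
Decrease $\theta$ and $\phi$ by equal amounts until
$\cos\theta\cos\phi=v$. This happens before either angle reaches zero,
where the product would be $\cos(\theta-\phi)\ge u>v$. Along the way
$\delta$ is constant, and both factors on the right are positive and do
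not increase. The final pair is feasible, so the final value is at
least $\kappa$. \qed

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

We begin with two bounds on a sample correlation.

\begin{lemma}\label{lem:cos}
Let $(X_j,Z_j)$, $j=1,\dots,k$, be i.i.d.\ centered Gaussian pairs with
positive variances and correlation $\nu$, where $k\ge2$. Let
$\hat\nu=\ip XZ/(\|X\|\|Z\|)$.
\begin{enumerate}
\item[(a)] For $\delta>0$, $\PP(|\hat\nu-\nu|\ge\delta)\le6e^{-c'k}$,
where $c'>0$ depends only on $\delta$.
\item[(b)] If $|\nu|\le\epsilon<1$ and $0<\gamma<1$, then
$\PP(\hat\nu>\gamma)\le
\big(\frac{1+\epsilon}{1-\epsilon}\big)^{k/2}(1-\gamma^2)^{(k-1)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume unit variances. Part (a) follows from Bernstein's
inequality for the sums $\|X\|^2$, $\|Z\|^2$ and $\ip XZ$. For (b), let
$I(x)=\int_0^xs^{k-2}(1-s^2)^{-1/2}ds$. Rescaling the variable gives
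$I(x)\le x^{k-1}I(1)$. If $\nu=0$, the probability is the cap measure
$I(\sqrt{1-\gamma^2})/(2I(1))\le(1-\gamma^2)^{(k-1)/2}$. In general,
the density of one pair is at most $\sqrt{(1+|\nu|)/(1-|\nu|)}$ times
that of $\N(0,(1+|\nu|)I_2)$, under which the case $\nu=0$ applies.
\end{proof}

Let $f$ be the signal. Put $G_r=\sqrt KA_r$ and
$\sigma=\sqrt K/\alpha\le P^{-1/2}$, so that
$Y_r:=\sigma y_r=G_rf+\sigma n_r$. Running the rounds on $(G_r,Y_r)$
multiplies $\hat c_r$ by a positive number and changes nothing else. We
analyze this version. Below, ``negligible'' means $O(e^{-c'K})$ with
constants that depend only on $\tau,\rho,P,R$.

\paragraph{The final check.}
Condition \eqref{eq:final} reads
\[
q^{-1}\ip{Y_{B+1}}{G_{B+1}g}\ge
(v+\eta/2)\sqrt{(q^{-1}\|Y_{B+1}\|^2-\sigma^2)_+}.
\]
The $2B$ candidates are independent of the last block. By Bernstein's
inequality, outside an event of negligible probability, the left side
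is within $\eta/5$ of $\ip fg$ for every candidate, and the square root
is within $\eta/5$ of $1$. Then an anomalous $f$ is flagged, and $f$ is
not flagged if some candidate has $\ip fg\ge v+\eta$. It remains to
find such a candidate when $f$ is nominal. Fix $g^*\in\D$ with
$\ip f{g^*}\ge u$.

\paragraph{One round.}
Condition on all rounds before $r$, which fixes $E_r$ and $w_r$. Let
$\ell=\dim E_r\le2B$, let $c_r$ be the projection of $f$ onto $E_r$,
and let $\perp$ denote the component orthogonal to $E_r$. Write
$w_r(S)$ for the weight of a set $S$, and $W_r=w_r(\D)$. No element of
$E_r$ belongs to $S_r$, because the inequality defining $S_r$ is
strict. For $g\notin E_r$ define
\[
\nu_r(g)=\frac{\ip{f^\perp}{g^\perp}}
{\|g^\perp\|\sqrt{\|f^\perp\|^2+\sigma^2}} .
\]
Let $e=G_rf^\perp+\sigma n_r$. Then $Q_rY_r=Q_re$ and
$Q_rG_rg=Q_rG_rg^\perp$. The projection $Q_r$ is a function of the
restriction $G_r|_{E_r}$, which is independent of $(e,G_rg^\perp)$.
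Hence, in an orthonormal basis of the range of $Q_r$, the vectors
$Q_rY_r$ and $Q_rG_rg$ form $q-\ell$ i.i.d.\ Gaussian pairs with
correlation $\nu_r(g)$. We claim that each of the following fails with
negligible probability.
\begin{enumerate}
\item[(i)] $\|\hat c_r-c_r\|\le\eta$.
\item[(ii)] If $\ip{c_r}{g^*}\le v'$, then $g^*\in S_r$.
\item[(iii)] If $w_r(S_r)>e^{-qR_1}W_r$, then $|\nu_r(h_r)|>\epsilon$.
\end{enumerate}

Statement (i) is trivial if $\ell=0$. Otherwise
$G_r(\hat c_r-c_r)=(I-Q_r)e$, whose squared norm has law
$(\|f^\perp\|^2+\sigma^2)\chi^2_\ell$. The least singular value of
$G_r|_{E_r}$ is below $\sqrt q-\sqrt\ell-x$ with probability at most
$e^{-x^2/2}$ \cite{DS}, so it is at least $\sqrt q/2$ outside an event
of negligible probability. The probability that
$(1+1/P)\chi_\ell^2>\eta^2q/4$ is also negligible. This proves (i).

For (ii), Lemma~\ref{lem:geo}(b) gives
$\nu_r(g^*)\ge\kappa(u,v')>\gamma$, and Lemma~\ref{lem:cos}(a) applies.

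For (iii), let $U=\{g\in\D\setminus E_r:|\nu_r(g)|\le\epsilon\}$. By
Lemma~\ref{lem:cos}(b) and \eqref{eq:params}, the probability of
failure is
\[
\E\Big[\frac{w_r(S_r\cap U)}{w_r(S_r)};\ w_r(S_r)>e^{-qR_1}W_r\Big]
\le e^{qR_1}\sum_{g\in U}\frac{w_r(g)}{W_r}\,\PP(g\in S_r)
=O\big(e^{-q(R_2-R_1)}\big).
\]

\paragraph{All rounds.}
Suppose that (i)--(iii) hold in all $B$ rounds, and that every
candidate has $\ip fg<v+\eta$. We derive a contradiction for large $K$.
The sequence $\|c_r\|^2$ is nondecreasing and lies in $[0,1]$. For
$g\in\{g_r,h_r\}\setminus E_r$,
\begin{equation}\label{eq:gain}
\|c_{r+1}\|^2-\|c_r\|^2\ge\frac{\ip{f^\perp}{g}^2}{\|g^\perp\|^2}
=\nu_r(g)^2\big(\|f^\perp\|^2+\sigma^2\big).
\end{equation}
There are three types of rounds.

\emph{Type I: $\ip{c_r}{g^*}>v'$.} By (i) and the choice of $g_r$,
$\ip{c_r}{g_r}>v'-2\eta=v+2\eta$. So $\ip{f^\perp}{g_r}<-\eta$, and the
gain in \eqref{eq:gain} is at least $\eta^2$.

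\emph{Type II: $\ip{c_r}{g^*}\le v'$ and $w_r(S_r)>e^{-qR_1}W_r$.}
Lemma~\ref{lem:geo}(b) gives $\|f^\perp\|\ge u-v'$. By (iii), the gain
is at least $\epsilon^2(u-v')^2$.

\emph{Type III: all other rounds.} Here
$W_{r+1}\le w_r(S_r)+e^{-qR_1}W_r\le2e^{-qR_1}W_r$.

By the definition of $L$, at most $L$ rounds have type I or II. Weights
never increase, and by (ii) the element $g^*$ loses weight only in
rounds of type I. Therefore
\[
e^{-LqR_1}\le w_{B+1}(g^*)\le W_{B+1}\le m\,2^Be^{-(B-L)qR_1}.
\]
This says $(B-2L)qR_1\le RK+B\log2$, which contradicts \eqref{eq:B} for
large $K$ because $q/K\to1/(B+1)$. Part (a) follows by taking $c$ small
and $K_0$ large.

\paragraph{The whole scene.}
Whenever $V>0$ we have $|\widehat S|>Me^{-cK}$, so
$\FDR\le e^{cK}\E V/M\le e^{-cK}$. In expectation at most $Me^{-2cK}$
anomalous locations are not flagged, and at most $Me^{-cK}$ flagged
locations are withheld. If $M<e^{cK}$, none is withheld, and a union
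bound gives the last claim. \qed

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

We draw the dictionary at random and show that one realization works
for all strategies. By conditioning on the private randomness, it is
enough to treat deterministic strategies. All $o(1)$ terms below are
uniform over them.

\paragraph{The construction.}
By continuity, choose $v_1\in(0,v)$ and $u_1\in[u,1]$, with $u_1>u$
unless $u=1$, such that $C_1=-\frac12\log(1-\kappa(u_1,v_1)^2)<R$. Fix
$R_1\in(C_1,R)$. Let $(\theta,\phi)$ attain $\kappa(u_1,v_1)$ and put
\[
\beta=\frac{u_1-v_1}{\sin\theta\sin\phi}\in(0,1].
\]
Let $p=K^4-1$ and $m=\lfloor e^{RK}\rfloor$, and let
$\xi_1,\dots,\xi_m,\zeta$ be independent $\N(0,I_p)$ vectors. The
dictionary elements and the signal are
\[
f^{(j)}=\Big(\cos\phi,\ \sin\phi\,\frac{\xi_j}{\|\xi_j\|}\Big),\qquad
f^*=\Big(\cos\theta,\ \sin\theta\,\frac{\xi}{\|\xi\|}\Big),
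\]
padded with zeros. Under hypothesis $1$ we take $\xi=\zeta$. Under
hypothesis $0$ we take $\xi=\beta\xi_J+\sqrt{1-\beta^2}\,\zeta$, where
$J$ is an independent uniform index.

Under hypothesis $1$, Lemma~\ref{lem:cos}(b) shows that $f^*$ fails to
be anomalous with probability at most
$m(1-(v-v_1)^2)^{(p-1)/2}=o(1)$. Under hypothesis $0$,
$\ip{f^*}{f^{(J)}}$ tends in probability to
$v_1+\beta\sin\theta\sin\phi=u_1$. So $f^*$ is nominal with probability
$1-o(1)$ if $u<1$. If $u=1$, feasibility forces $\theta=\phi$ and
$\beta=1$, so $f^*=f^{(J)}$. Averaged over the dictionary,
$\xi\sim\N(0,I_p)$ under both hypotheses. By Markov's inequality, the
dictionary therefore has the following property with probability
$1-o(1)$.
\begin{enumerate}
\item[(D1)] Given the dictionary, with probability $1-o(1)$ the signal
is nominal under hypothesis $0$ and anomalous under hypothesis $1$, and
under both $\big|\|\xi\|-\sqrt p\big|\le K^{1/4}$.
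\end{enumerate}

Subtracting the known contribution of the first coordinate turns the
observations into
\begin{equation}\label{eq:true}
z=\frac{\sqrt p}{\|\xi\|}H\xi+n .
\end{equation}
Here $H=H(z)$ consists of columns $2,\dots,K^4$ of
$\alpha\sin\theta\,A/\sqrt p$, and its $k$th row depends only on
$z_1,\dots,z_{k-1}$. By \eqref{eq:energy}, $\|H\|_F^2\le KP_K$ for a
deterministic sequence $P_K\to P\sin^2\theta$. We first run the same
strategy in the \emph{linear model} $z=H\xi+n$.

\paragraph{The likelihood ratio.}
Let $\varphi_\Gamma$ be the density of $\N(0,\Gamma)$, and put
$\Gamma_1=I+HH^T$ and $\Gamma_0=I+(1-\beta^2)HH^T$. In the linear
model, the density of $z$ given $\xi$ is $\varphi_I(z-H(z)\xi)$.
Integrate over $\zeta$ with $z$ fixed. The density of $z$ is then
$\varphi_{\Gamma_1}(z)$ under hypothesis $1$, and
$\varphi_{\Gamma_0}(z-\beta Hx)$ under hypothesis $0$ given $\xi_J=x$,
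both evaluated at $H=H(z)$. The ratio $\LR(H,z;x)$ of the second to the
first satisfies
\begin{equation}\label{eq:LR}
2\log\LR=\log\frac{\det\Gamma_1}{\det\Gamma_0}+z^T\Gamma_1^{-1}z
-(z-\beta Hx)^T\Gamma_0^{-1}(z-\beta Hx).
\end{equation}
For fixed $(H,z)$ and $x\sim\N(0,I_p)$ we have $\E_x\LR=1$, since
$\Gamma_0+\beta^2HH^T=\Gamma_1$.

Let $\PP_*$ be the law under which $x\sim\N(0,I_p)$ and $z$ has
conditional density $\varphi_{\Gamma_0}(z-\beta Hx)$. The marginal
density of $z$ is then $\varphi_{\Gamma_1}(z)$. Under $\PP_*$, each
quadratic form in \eqref{eq:LR} has law $\chi^2_K$, despite adaptivity.
To see this, write $\Gamma_1=FF^T$ with $F$ lower triangular with
positive diagonal. The first $k$ rows of $F$ depend only on
$z_1,\dots,z_{k-1}$. So the $k$th coordinate of $F^{-1}z$ is
$z_k/F_{kk}$ plus a function of $z_1,\dots,z_{k-1}$. Changing variables
one coordinate at a time shows that $F^{-1}z\sim\N(0,I_K)$. The same
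argument applies to $\Gamma_0$ and $z-\beta Hx$, given $x$.

The function $s\mapsto\log\frac{1+s}{1+(1-\beta^2)s}$ is increasing and
concave on $[0,\infty)$. Applying it to the eigenvalues of $HH^T$ gives
\[
\frac1{2K}\log\frac{\det\Gamma_1}{\det\Gamma_0}
\le-\frac12\log\Big(1-\frac{\beta^2P_K}{1+P_K}\Big)=C_1+o(1).
\]
Consequently,
\begin{equation}\label{eq:typ}
\PP_*\big(\LR\le e^{KR_1},\ \|x\|\le2\sqrt p\big)=1-o(1).
\end{equation}

\paragraph{Soft covering for all strategies.}
Define
\[
\bar\LR=\min(\LR,e^{KR_1})\,\mathbf 1\{\|x\|\le2\sqrt p\},\qquad
\mu(H,z)=\E_x\bar\LR\le1,
\]
\[
\T=\{(H,z):\ \|H\|_F^2\le KP_K,\ \|z\|^2\le2K(1+KP_K)\}.
\]
Since $\Gamma_0,\Gamma_1\succeq I$, the gradient of \eqref{eq:LR} in
$(H,z)$ is bounded by a polynomial in $K$ on the convex set $\T$ when
$\|x\|\le2\sqrt p$. Hence $\bar\LR$ and $\mu$ are $e^{KR}$-Lipschitz on
$\T$ for large $K$. The set $\T$ has dimension $K^5$ and radius $O(K)$,
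so it has a net of mesh $e^{-KR}/K$ with $e^{O(K^6)}$ points.

For i.i.d.\ nonnegative variables $X_j$, the inequality
$e^{-s}\le1-s+s^2/2$ for $s\ge0$ gives the Chernoff bound
$\PP(\frac1m\sum_jX_j\le\E X_1-t)\le\exp(-mt^2/(2\E X_1^2))$. We apply
it at each net point, with $t=1/K$ and $\E_x\bar\LR^2\le e^{KR_1}$. The
total failure probability is at most
$\exp(O(K^6)-me^{-KR_1}/(2K^2))=o(1)$. So with probability $1-o(1)$ the
dictionary satisfies
\begin{enumerate}
\item[(D2)] $\frac1m\sum_{j}\bar\LR(H,z;\xi_j)\ge\mu(H,z)-3/K$ for all
$(H,z)\in\T$.
\end{enumerate}

Fix a dictionary with (D1) and (D2), and take any admissible strategy.
Let $\PP_0$ and $\PP_1$ be the laws of $z$ in the linear model under
the two hypotheses. Since $\|z\|^2\le(1+KP_K)z^T\Gamma_1^{-1}z$, we
have $\PP_1((H,z)\notin\T)\le\PP(\chi_K^2>2K)=o(1)$. By (D2), the total
variation distance satisfies
\[
1-\mathrm{TV}(\PP_0,\PP_1)
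=\E_1\min\Big(1,\frac1m\sum_j\LR(H,z;\xi_j)\Big)
\ge\E_1\,\mu(H,z)-o(1).
\]
By a change of measure, $\E_1\mu$ is at least the probability in
\eqref{eq:typ}. Thus $\mathrm{TV}(\PP_0,\PP_1)=o(1)$.

\paragraph{Return to unit-norm signals.}
Put $\delta=\sqrt p/\|\xi\|-1$. Under either hypothesis, the law of
$(\xi,z)$ in \eqref{eq:true} has density
\[
\exp\big(\delta\ip{H\xi}{z-H\xi}-\delta^2\|H\xi\|^2/2\big)
\]
with respect to its law in the linear model. In the linear model, three
bounds hold with probability $1-o(1)$. First,
$\|z-H\xi\|=\|n\|\le2\sqrt K$. Second, $|\delta|\le2K^{-7/4}$, by (D1).
Third, $(H,z)\in\T$, which we proved for $\PP_1$ and which passes to
$\PP_0$ by the total variation bound. Together they give
$\|H\xi\|=O(K)$, so the density is $1+O(K^{-1/4})$ with probability
$1-o(1)$. The two models are therefore $o(1)$ apart in total variation.

Finally, let $\pi_0$ be the law of $f^*$ under hypothesis $0$
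conditioned on being nominal, and $\pi_1$ its law under hypothesis $1$
conditioned on being anomalous. By (D1), the conditioning changes each
law by $o(1)$. \qed

\section{Proof of Theorem~\ref{thm:md}}\label{app:md}

Write $T=1+2\lambda b$. Then
$\partial_\lambda\Psi_\lambda=-\Delta+b/T+a/T^2$, which decreases in
$\lambda$. For $a,b>0$ and $0<\Delta<a+b$, the supremum $\Lambda$ is
therefore attained at a unique $\lambda>0$. In this range $\Lambda$ is
positive, continuous, and strictly increasing in $a$. Put
\[
a(w)=1+P(1-w)^2,\qquad b(w)=P(1-w^2),\qquad \Delta_0=1+P\tau^2 .
\]
Since $a(v)+b(v)=1+P\rho^2>\Delta_0$, we have $\Cmd>0$. Let $\lambda_*$
be the maximizer that defines $\Cmd$. Because $a(v)\le1+b(v)$, the
derivative at $\lambda=1/2$ is at most $1-\Delta_0\le0$. Hence
$0<\lambda_*\le1/2$. We will use the identity
\begin{equation}\label{eq:mgf}
\E e^{-\lambda\|x-\sqrt bZ\|^2}=T^{-K/2}e^{-\lambda\|x\|^2/T},
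\qquad Z\sim\N(0,I_K).
\end{equation}

(a) Fix $0<\delta<\Cmd-R$ and flag when $d(y)^2>K(\Delta_0+\delta)$.
For a nominal signal, $d(y)^2$ is stochastically at most
$\Delta_0\chi_K^2$, so it is flagged with probability $o(1)$.

Let $f$ be anomalous and put $X_w=n+\alpha(1-w)Af$. Apply the law of
large numbers to $\|n\|^2$, $\ip n{\alpha Af}$ and $\|\alpha Af\|^2$.
With probability $1-o(1)$, it gives $\|X_w\|^2\ge K(a(w)-\delta)$ for
all $w\in[-1,1]$. For $g\in\D$ and $w=\ip fg\le v$, we have
$y-\alpha Ag=X_w-\sqrt{b(w)}Z$, with $Z$ standard Gaussian and
independent of $(n,Af)$. On the event above, \eqref{eq:mgf} gives
\[
\PP\big(\|y-\alpha Ag\|^2\le K(\Delta_0+\delta)\bigm|n,Af\big)
\le\exp\big(-K[\Psi_{\lambda_*}(a(w),b(w),\Delta_0)-\delta]\big).
\]
Moreover,
\[
\frac{d}{dw}\Psi_{\lambda_*}(a(w),b(w),\Delta_0)
=\frac{2\lambda_*P}{T^2}\big(2\lambda_*w\,a(w)-T\big)\le0 .
\]
The inequality is clear for $w\le0$. For $0\le w\le1$ it follows from
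$2\lambda_*w\le1$ and $w(1-w)^2\le1-w^2$. So each probability is at
most $e^{-K(\Cmd-\delta)}$, and a union bound over $\D$ finishes the
proof.

(b) Let $X\sim\N(0,aI_K)$ be independent of $Z$, and let
$0<\Delta<a+b$. Then
\begin{equation}\label{eq:ld}
-\frac1K\log\PP\big(\|X-\sqrt bZ\|^2\le K\Delta\bigm|X\big)
\to\Lambda(a,b,\Delta)\quad\text{in probability}.
\end{equation}
Indeed, the conditional probability is a decreasing function of $\|X\|$
alone. At the vector with all entries equal to $\sqrt{a'}$, Cram\'er's
theorem and \eqref{eq:mgf} give the exponent $\Lambda(a',b,\Delta)$.
Now use $\|X\|^2/K\to a$ and the continuity of $\Lambda$.

Let $a_0=1+P(1+2uv+v^2)>a(v)$. Choose $R'$ with
$\Cmd<R'<\min\{R,\Lambda(a_0,b(v),\Delta_0)\}$, and then a small
$\delta>0$ with $\Lambda(a(v),b(v),\Delta_0-\delta)<R'$. Let
$m'=\lceil e^{R'K}\rceil$, take orthonormal vectors
$e_0,\dots,e_{m'+1}$, and set
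\[
\D=\{-e_0\}\cup\{ve_0+\sqrt{1-v^2}\,e_j:\ 1\le j\le m'\}.
\]
The signal $e_0$ is anomalous, and $-ue_0+\sqrt{1-u^2}\,e_{m'+1}$ is
nominal. For either signal $f$, the residual of the $j$th element is
$X-\sqrt{b(v)}Z_j$. Here the $Z_j=\sqrt KAe_j$ are i.i.d.\ standard
Gaussian vectors, independent of $X=n+\alpha A(f-ve_0)$.

For the anomalous signal, $X$ has variance $a(v)$ per coordinate. By
\eqref{eq:ld} and the independence of the $Z_j$, we have
$d(y)^2\le K(\Delta_0-\delta)$ with probability $1-o(1)$. For the
nominal signal, $X$ has variance $a_0$. By \eqref{eq:ld} and a union
bound, all $m'$ squared residuals exceed $K\Delta_0$ with probability
$1-o(1)$. The squared residual of $-e_0$ has law $\Delta_0\chi^2_K$. So
$d(y)^2>K(\Delta_0-\delta)$ with probability $1-o(1)$.

(c) Let $(\theta,\phi)$ attain \eqref{eq:kappa}, and put
\[
b_*=P\sin^2\phi,\qquad
a_*=1+P\rho^2-b_*=1+P\sin^2\theta+P(\cos\theta-\cos\phi)^2 .
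\]
Since $\sin\theta>0$, we have $\cos\phi>v$ and so $b_*<b(v)$. Along the
line $a+b=1+P\rho^2$, the derivative of $\Psi_\lambda$ with respect to
$b$ is $-2\lambda^2a/T^2<0$. Hence
$\Cmd<\Psi_{\lambda_*}(a_*,b_*,\Delta_0)$. Let
\[
\omega=\frac{a_*+b_*-\Delta_0}{2\sqrt{a_*b_*}}
=\frac{P(u-v)}{\sqrt{a_*b_*}}\le\kappa .
\]
With $T=1+2\lambda_*b_*$ and $x=2\lambda_*\sqrt{a_*b_*}$,
\begin{align*}
\Psi_{\lambda_*}(a_*,b_*,\Delta_0)
&=\frac12(\log T-T+1)+\omega x-\frac{x^2}{2T}\\
&\le\frac12\big(\log T-(1-\omega^2)T+1\big)
\le-\frac12\log(1-\omega^2)\le C .
\end{align*}
This proves $\Cmd<C$.

Finally, let $\tau=0$ and $P\to0$. Uniformly for $\lambda\in[0,1/2]$,
\[
\Psi_\lambda(a(v),b(v),1)
=2P\big(\lambda(1-v)-\lambda^2(1-v^2)\big)+O(P^2).
\]
The leading term is largest at $\lambda=1/(2(1+v))$, so
$\Cmd=P(1-v)/(2(1+v))+O(P^2)$. Since $C=P(1-v)/2+O(P^2)$, the ratio
tends to $1/(1+v)=2/(4-\rho^2)$. \qed

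\end{document}
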